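\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm,mathrsfs}

\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathrm{C}}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\Fee}{\bm{\Phi}}
\newcommand{\atom}{\bm{\varphi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\fnorm}[1]{\norm{#1}_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
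\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Closing the Sparsity Gap: \\ Incoherent Dictionaries in Which \\
Every Support Can Be Replaced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dictionary with coherence $\mu$, a generic combination of $s$ atoms cannot be rewritten over other atoms without using on the order of $s+\mu^{-1}\sqrt{s}$ of them. This estimate holds for the worst support, and one expects a random support to do much better. This work shows that it need not. We construct weakly incoherent tight frames, in dimensions far above $\mu^{-2}$, where every set of $s$ atoms, up to the dimension, lies in the span of $20s+\mu^{-1-o(1)}\sqrt{s}$ other atoms. The worst-case uncertainty principle for generic signals is therefore essentially attained by all supports at once, and the sparsity gap can stay bounded by an absolute constant. The proof rests on a construction of nearly orthogonal vectors, each of which is a combination of nineteen members of a far smaller family.
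\end{abstract}

\section{Introduction}

This paper asks how many atoms it takes to rewrite a typical sparse signal without using any of its own atoms. We first review the known lower bounds. Then we state the new results, which show that these bounds are close to the truth.

\subsection{Dictionaries and Generic Signals}

A \emph{dictionary} is an $m\times N$ complex matrix $\Fee$ whose columns $\atom_j$, the \emph{atoms}, have unit norm and span $\C^m$. The \emph{coherence} of a family of unit vectors is the largest magnitude of an inner product between two different members. The dictionary is a \emph{tight frame} when $\Fee\Fee^*=\rho\Id$, in which case $\rho=N/m$ is its \emph{redundancy}. Following Tropp~\cite{Tro10}, we call a tight frame \emph{weakly incoherent} if its coherence is at most $\mathrm{c}/\log N$. The symbols $\mathrm{c}$ and $\cC$ denote positive absolute constants.

For a set $S$ of atoms, $\Fee_S$ is the corresponding column submatrix. Define the \emph{replacement cost}
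$$
\alt(S)=\min\{\abs{T} : T\cap S=\emptyset,\ \range(\Fee_S)\subset\range(\Fee_T)\}.
$$
Every signal over $S$ has a representation with at most $\alt(S)$ atoms outside $S$. Conversely, let $S$ be linearly independent, and let $\Fee_S\bm{x}$ be \emph{generic}, meaning that $\bm{x}$ is random with a density. This signal almost surely avoids any finite union of proper subspaces of $\range(\Fee_S)$, so its sparsest representation outside $S$ has exactly $\alt(S)$ terms. We refer to $\alt(S)/\abs{S}$ as the \emph{sparsity gap} of $S$.

\subsection{Lower Bounds on the Gap}

Let the coherence be at most $\mu$. The classical uncertainty principles~\cite{DS89,DE03} say that two representations of one signal involve more than $\mu^{-1}$ atoms between them. Tropp~\cite{Tro10} proved two stronger statements for generic signals. The first is that $\alt(S)>\mu^{-1}\sqrt{s}-s$ for each linearly independent set $S$ of $s$ atoms. Since also $\alt(S)\geq s$,
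\begin{equation}\label{eqn:lower}
\alt(S)\geq\tfrac13\bigl(s+\mu^{-1}\sqrt{s}\bigr).
\end{equation}
Thus the gap is large when $s\ll\mu^{-2}$. The second concerns a weakly incoherent tight frame with $\rho>2$ and a random set of $s\leq\mathrm{c}m/\log N$ atoms. With high probability,
\begin{equation}\label{eqn:lower-weak}
\alt(S)\geq(1+\mathrm{c}/\rho)\,s.
\end{equation}

There are good reasons to suspect that~\eqref{eqn:lower-weak} is far too weak. Randomizing the support is the standard way to move a guarantee from a threshold set by the coherence to one set by the dimension~\cite{CR06,Tro08,KDB12,BMW13}. The usual extremal examples point the same way. In a direct sum of spikes-and-sines dictionaries, a random support is scattered among the blocks, and applying~\eqref{eqn:lower} to each block gives a gap of order at least $\min\{\mu^{-1},\sqrt{m/s}\}$.

So must the gap of a random support tend to infinity when $\mu\log N\to0$ and $s/m\to0$? A positive answer would mean that the atoms of a typical sparse signal have no substitutes of comparable number.

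\subsection{The Gap Can Stay Bounded}

The answer is no. Our main result is a dictionary in which no support does much better than~\eqref{eqn:lower}. It is proved in Section~\ref{sec:weak}.

\begin{bigthm}[Bounded Gap under Weak Incoherence]\label{thm:main}
Let $\mu$ be sufficiently small, and let $m$ be an integer with $\mu^{-3}\leq m\leq\mu^{-\log(1/\mu)}$. There is a tight frame of $N>2m$ atoms in $\C^m$, with coherence at most $\mu$ and
\begin{equation}\label{eqn:size}
\log\log N\leq\cC\sqrt{\log\mu^{-1}}\,\log\log\mu^{-1},
\end{equation}
in which \emph{every} set $S$ of $s\leq m$ atoms satisfies
$$
\alt(S)\leq20s+\cC\mu^{-1}\sqrt{s\log N}.
$$
\end{bigthm}

By~\eqref{eqn:size}, $\log N=\mu^{-o(1)}$ as $\mu\to0$. The coherence is therefore eventually below every fixed power of $1/\log N$, and the upper bound matches~\eqref{eqn:lower} within a factor $\mu^{-o(1)}$ for every independent support. Once $s\geq\mu^{-2}\log N$, the two bounds agree up to an absolute constant. The range in which coherence forces a large gap ends at $s=\mu^{-2+o(1)}$, however the support is chosen.

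These frames are very redundant. For random supports, the phenomenon persists with only $m^{1+o(1)}$ atoms. This proof also appears in Section~\ref{sec:weak}.

\begin{bigthm}[Bounded Gap at Low Redundancy]\label{thm:low}
For each sufficiently small $\mu$, there is a tight frame with coherence at most $\mu$, with $\log N=\mu^{-o(1)}$, and with $2<\rho\leq m^{1/\log(1/\mu)}$, that has the following property. If $\mu m\leq s\leq m/6$, a uniformly random set $S$ of $s$ atoms satisfies
$$
\alt(S)\leq21s
$$
with probability at least $1-N^{-1}$.
\end{bigthm}

The range of $s$ eventually includes $m/(\log N)^A$ for every fixed $A>0$. So the hypotheses behind~\eqref{eqn:lower-weak} cannot yield more than a constant factor, even if both logarithms in them are raised to arbitrary powers.

Finally, the exponents in~\eqref{eqn:lower} remain optimal when the coherence is polynomially small in the number of atoms. See Section~\ref{sec:poly} for the proof.

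\begin{bigthm}[Small Gap under Polynomial Incoherence]\label{thm:poly}
Fix $A\geq3$ and $\varepsilon\in(0,1)$. Let $\mu$ be sufficiently small in terms of $A$ and $\varepsilon$, and let $m$ be an integer with $\mu^{-3}\leq m\leq\mu^{-A}$. There is a tight frame of $N\leq\mu^{-\cC A/\varepsilon}$ atoms in $\C^m$, with coherence at most $\mu$, in which every set $S$ of $s\leq m$ atoms satisfies
$$
\alt(S)\leq\mu^{-\varepsilon}\bigl(s+\mu^{-1}\sqrt{s}\bigr).
$$
\end{bigthm}

\subsection{Hidden Sparsity}

Say that a family of $M$ vectors is \emph{$(q,D)$-compressible} if there is a set of at most $M/D$ \emph{hidden vectors} such that each member of the family lies in the span of at most $q$ of them. The heart of the paper is that incoherence does not prevent compression, even with constant $q$.

\begin{bigthm}[Hidden Sparsity]\label{thm:hidden}
Let $L$ be a sufficiently large integer, and let $D\leq2^{8L^2}$ be a positive integer. There is a $(19,D)$-compressible family of $M$ unit vectors with coherence at most $2^{-L}$ and $\log\log M=\bigO(\sqrt{L}\log L)$.
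\end{bigthm}

The hidden vectors are far from orthonormal; compare the lower bounds on the column sparsity of incoherent matrices in~\cite{NN13}. The least number of hidden vectors is the \emph{outer dimension} of Paturi and Pudl\'ak~\cite{PP06}, in the form studied by Dvir, Golovnev, and Weinstein~\cite{DGW19}. It equals the space used by a linear data structure with $q$ probes.

The construction draws on several sources. The decoding identity modulo six comes from matching vector codes~\cite{Yek08,Efr12}, and ultimately from~\cite{BBR94,Gro00}. Braverman and He~\cite{BH25} used such codes for network coding, arranging that decoders of the same symbol lie far apart in a graph. We need a separation of this kind in the \emph{rank metric}, so that the quadratic phase bases familiar from Kerdock codes~\cite{CCKS97} can turn it into incoherence. We obtain it from a low-degree version of the homology cover (cf.~\cite{AGS12}) of a Margulis graph~\cite{Mar82}.

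\subsection{Scope of the Results}

The cheap replacements have large coefficients, and they must. Put $\alpha=\max_{v\notin S}\norm{\Fee_S^*\atom_v}_2^2$. If $\Fee_S=\Fee_T\bm{Y}$ with $T$ disjoint from $S$, then
$$
s=\trace(\Fee_S^*\Fee_T\bm{Y})\leq\sqrt{\alpha\abs{T}}\,\fnorm{\bm{Y}}.
$$
For a random support in a tight frame, $\alpha\lesssim\mu^2\log N+s/m$ with high probability~\cite[Sec.~V]{Tro10}. A bounded gap therefore inflates the average coefficient energy by a factor of order at least $1/\alpha$. In our examples, it is the size of the coefficients, rather than the number of atoms, that strongly favors the original representation.

The constructions are asymptotic, and we have not optimized the constant $20$. We do not determine the gap when the redundancy is bounded, nor whether the factor $\mu^{-\varepsilon}$ in Theorem~\ref{thm:poly} can be made constant.

\section{Hide and Seek}\label{sec:transfer}

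Hidden vectors are not atoms, and adding them to the dictionary would ruin its coherence. In this section we attach them to other atoms as tiny perturbations, which a linear dependency can later expose. Two tools are needed.

\subsection{Projecting and Tightening}

The first tool is random projection. There is a constant $\cC_1\geq2$ with the following property. Let $\theta\in(0,1]$ and $M\geq\max\{2,\theta^{-1}\}$, and take at most $M$ vectors of norm at most two. If $P\geq\cC_1\theta^{-2}\log M$, then some linear map into $\C^P$ changes their inner products and squared norms by at most $\theta$, and gives each image coordinates of magnitude at most $\theta$. Indeed, a normalized Gaussian matrix works, by the Johnson--Lindenstrauss lemma~\cite{JL84} and the Gaussian tail bound.

The second tool makes a frame exactly tight without changing any linear dependencies. It is a local form of the scaling of Tyler~\cite{Tyl87} and Forster~\cite{For02}. The \emph{fourth moment} of a family of unit vectors is the average of $(\atom\atom^*)^{\otimes2}$ over the family. Let $\bm{M}_\star$ be the same average over the unit sphere of $\C^m$.

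\begin{lemma}\label{lem:tight}
Let $0<r\leq1/2$. Suppose that the fourth moment $\bm{M}$ of unit vectors $\atom_1,\dots,\atom_N\in\C^m$ satisfies
$$
\fnorm{\bm{M}-\bm{M}_\star}<r/(32m^2).
$$
Then there is a Hermitian $\bm{X}$ with $\norm{\bm{X}}<r$ such that the vectors $e^{\bm{X}/2}\atom_i$, once normalized, form a tight frame.
\end{lemma}

\begin{IEEEproof}
For traceless Hermitian $\bm{X}$, set
$$
F(\bm{X})=N^{-1}\sum\nolimits_i\log(\atom_i^*e^{\bm{X}}\atom_i).
$$
A real random variable with $\abs{\xi}\leq1/2$ obeys $\log\E e^{\xi}\geq\E\xi+\frac18\Var\xi$, because $e^y\geq1+y+y^2/4$ on $[-1,1]$ and $\log(1+y)\geq y/2$ on $[0,1]$. Suppose $\norm{\bm{X}}=r$, and apply this to the spectral measure of $\bm{X}$ at each $\atom_i$. We get $F(\bm{X})\geq\trace(\bm{Y}\bm{M})$, where
$$
\bm{Y}=\bm{X}\otimes\Id+\tfrac18(\bm{X}^2\otimes\Id-\bm{X}\otimes\bm{X}).
$$
We have $\fnorm{\bm{Y}}\leq2mr$, while the moments of the sphere give
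$$
\trace(\bm{Y}\bm{M}_\star)
=\frac{\trace\bm{X}^2}{8}\left(\frac1m-\frac1{m(m+1)}\right)\geq\frac{r^2}{16m}.
$$
Hence $F(\bm{X})>0=F(\bm{0})$ when $\norm{\bm{X}}=r$, and $F$ has a local minimizer with $\norm{\bm{X}}<r$. The matrix $\bm{Z}=e^{\bm{X}}$ is then a local minimizer among positive-definite matrices of determinant one. The Lagrange condition says that $\sum_i\atom_i\atom_i^*/(\atom_i^*\bm{Z}\atom_i)$ is a multiple of $\bm{Z}^{-1}$. Multiply by $\bm{Z}^{1/2}$ on both sides.
\end{IEEEproof}

\subsection{From Compression to Replacement}

\begin{prop}\label{prop:transfer}
Let $\mu$ be smaller than a suitable absolute constant. Suppose that $\bpsi_1,\dots,\bpsi_M$ are unit vectors with coherence at most $\mu$, where $\log M\leq\mu^{-2}$. Assume they are $(q,m^8)$-compressible for an integer $m\geq\cC\mu^{-2}\log M$. Then there is a tight frame in $\C^m$, with $M\leq N\leq M^2$ atoms and coherence at most $6\mu$, in which every set of $s\leq m$ atoms satisfies
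$$
\alt(S)\leq(q+1)s+\cC\mu^{-1}\sqrt{qs\log M}.
$$
\end{prop}

\begin{IEEEproof}
Write $\ell=\log M$ and $H=\lfloor\mu^{-2}\rfloor\leq m$. Let $n\leq M/m^8$ be the number of hidden vectors.

\emph{Step 1: Spikes and carriers.} For each \emph{level} $h=1,\dots,H$, apply random projection to the $\bpsi_i$ with $\theta=\mu\sqrt{h}$. This gives a map $\bm{R}_h$ into $\C^{P_h}$, where
\begin{equation}\label{eqn:Ph}
P_h\leq2\cC_1\ell/(h\mu^2)\leq m.
\end{equation}
The \emph{spikes} of level $h$ are the standard basis vectors of $\C^{P_h}$. The \emph{carriers} of level $h$ are
$$
\bm{v}_{h,i,l}=h^{-1/2}\bm{R}_h\bpsi_i\ \oplus\ \bpsi_i\otimes(\mathbf{e}_l-h^{-1}\bm{1})
$$
for $i\leq M$ and $l\leq h$, where $\mathbf{e}_l$ is a standard basis vector and $\bm{1}$ is the vector of ones in $\C^h$. Expanding the inner product gives
$$
\bigl|\ip{\bm{v}_{h,i,l}}{\bm{v}_{h,i',l'}}-\delta_{ll'}\ip{\bpsi_i}{\bpsi_{i'}}\bigr|\leq\theta/h\leq\mu.
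$$
A carrier and a spike have inner product at most $\theta/\sqrt{h}=\mu$ in magnitude. The sum
$$
\bm{u}_{h,i}=\sum\nolimits_l\bm{v}_{h,i,l}
$$
depends linearly on $\bpsi_i$ and lies in the span of the spikes of level $h$. Altogether, there are at most $2m^2M$ spikes and carriers.

Place the levels and the original family in mutually orthogonal spaces, and project everything into $\C^m$ with $\theta=\mu$. Keep the same names for the spikes, the carriers, and their sums, and write $\bpsi_i'$ for the image of $\bpsi_i$. All linear relations survive. The spikes, the carriers, and the $\bpsi_i'$ have squared norms within $2\mu$ of one and mutual inner products at most $3\mu$.

\emph{Step 2: The bulk.} Draw independent Haar unitaries $\bm{U}_1,\dots,\bm{U}_{m^6}$. The \emph{bulk} consists of all vectors $\bm{U}_j\bpsi_i'$. For fixed unit vectors $\bm{x},\bm{y}$,
$$
\mathbb{P}\{\abs{\ip{\bm{U}_j\bm{x}}{\bm{y}}}>\mu\}=(1-\mu^2)^{m-1}.
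$$
Take a union bound over at most $M^4$ pairs. With probability at least $1/2$, after normalization, each bulk vector has inner product at most $\mu$ with every spike, every carrier, and every bulk vector with a different $j$.

The fourth moment of the normalized bulk is an average of $m^6$ independent matrices with mean $\bm{M}_\star$ and Frobenius norm at most one. By Chebyshev's inequality, it is within $2m^{-3}$ of $\bm{M}_\star$ with probability at least $3/4$. Fix unitaries for which both events occur.

\emph{Step 3: Payloads.} Each family $(\bm{U}_j\bpsi_i')_i$ and each family $(\bm{v}_{h,i,l})_i$ is the image of $(\bpsi_i)_i$ under a linear map. Let $\W$ consist of the images of the hidden vectors under all these maps, together with all the spikes. Then $\abs{\W}\leq2m^6n$, and every carrier or bulk vector lies in the span of at most $q$ members of $\W$.

Choose disjoint index sets $I_0,\dots,I_m$ in succession, letting $I_k$ index a basis for the span of those $\bpsi_i$ not yet chosen. Each set has at most $n$ elements. Call the remaining indices \emph{loaded}. For every $k$, each loaded $\bpsi_i$ lies in the span of the vectors indexed by $I_k$.

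Since $M\geq m^8n$, there are at least $(m+1)\abs{\W}$ loaded indices. Give each one a \emph{payload} $\bm{y}_i\in\W$, so that every member of $\W$ is used at least $m+1$ times. Put $\bm{y}_i=\bm{0}$ for the other indices. Now replace each carrier by $\bm{v}_{h,i,l}+\epsilon\bm{y}_i$, where $\epsilon>0$ is tiny. The $h$ carriers with labels $(h,i)$ then sum to
\begin{equation}\label{eqn:sum}
\bm{u}_{h,i}+h\epsilon\,\bm{y}_i.
\end{equation}

\emph{Step 4: Tightening.} Our dictionary consists of the bulk, the spikes, and the perturbed carriers, so $M\leq N\leq M^2$. For small $\epsilon$, its coherence after normalization is at most $4\mu$. The bulk contains all but a fraction $2m^{-4}$ of the vectors, so the fourth moment is within $3m^{-3}<\mu/(32m^2)$ of $\bm{M}_\star$. Lemma~\ref{lem:tight} with $r=\mu$ produces a tight frame with coherence at most
$$
e^{\mu}(4\mu+e^{\mu}-1)\leq6\mu.
$$
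Invertible linear maps and rescalings do not change $\alt$, so we may compute it with the vectors of Step 3.

\emph{Step 5: Replacement.} Let $1\leq\abs{S}=s\leq m$, and suppose that $S$ contains $s_1$ spikes. Fix a level $h$. Call an index $i$ \emph{clean} if none of the $h$ carriers labeled $(h,i)$ belongs to $S$. At most $m$ indices are not clean, so some $I_k$ is entirely clean, and every payload occurs at a clean index.

Begin $T$ with the spikes of level $h$ outside $S$. Their span has codimension at most $s_1$ in the span of all spikes of that level. By adding the carriers of at most $s_1$ indices from $I_k$, we can therefore ensure that the span of $T$ contains $\bm{u}_{h,i}$ for all $i\in I_k$. By linearity, it then contains $\bm{u}_{h,i}$ for every loaded $i$.

By~\eqref{eqn:sum}, we can now bring any member of $\W$ into the span by adding the $h$ carriers of one clean index. A spike in $S$ is itself a member of $\W$, and any other atom of $S$ requires at most $q+1$ members. The number of indices used is at most $2s_1+(q+1)(s-s_1)\leq(q+1)s$. Thus
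$$
\alt(S)\leq P_h+(q+1)hs.
$$
Select $h=\lceil\mu^{-1}\sqrt{\ell/((q+1)s)}\,\rceil$, which is at most $H$ because $\ell\leq\mu^{-2}$. Then use~\eqref{eqn:Ph}.
\end{IEEEproof}

\section{Small Gap under Polynomial Incoherence}\label{sec:poly}

It remains to find incoherent families that are compressible. When $q$ is allowed to grow, a short argument suffices. It uses the observation that parity has low degree on most of the cube, which underlies the nonrigidity theorem of Alman and Williams~\cite{AW17}. The grouping of monomials follows~\cite{BGKL03}.

\begin{lemma}\label{lem:parity}
Let $\nu\in(0,1)$, let $Q\geq2$ and $j\geq1$ be integers, and let $k$ be a positive multiple of $2j$. Put $P=\lceil8\nu^{-2}k\log Q\rceil$ and $q=k4^j$, and assume $16P\leq e^{k/8}$. Then there is a $(q,Q^j/(2q))$-compressible family of between $Q^k/2$ and $Q^k$ unit vectors with coherence at most $\nu$.
\end{lemma}

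\begin{IEEEproof}
Draw independent uniform signs $\chi_{r,i}(a)$ for $r\leq P$, $i\leq k$, and $a\leq Q$. For $x\in\{1,\dots,Q\}^k$, define $\bpsi_x\in\C^P$ by
$$
\bpsi_x(r)=P^{-1/2}\prod\nolimits_i\chi_{r,i}(x_i).
$$
When $x\neq y$, the inner product $\ip{\bpsi_x}{\bpsi_y}$ is an average of $P$ independent signs. By Hoeffding's inequality, the coherence exceeds $\nu$ with probability at most $Q^{2k}e^{-P\nu^2/2}\leq1/4$.

Discard $x$ if $\abs{\sum_i\chi_{r,i}(x_i)}>k/2$ for some $r$. Each $x$ is discarded with probability at most $2Pe^{-k/8}\leq1/8$, so at least half of them remain with probability at least $3/4$. Fix signs for which both conclusions hold.

A product of $k$ signs is a function of their sum, and at most $k/2+1$ values of the sum remain possible. On these values the function agrees with a polynomial of degree at most $k/2$. Expanding it, we can write each remaining vector as
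$$
\bpsi_x=\sum\nolimits_{\abs{I}\leq k/2}\bm{a}_I(x),
$$
where $\bm{a}_I(x)$ depends only on the coordinates of $x$ in $I$.

Split $\{1,\dots,k\}$ into blocks of size $2j$. Each $I$ meets some block in at most $j$ places, so it misses a $j$-element subset $J$ of that block. There are at most $q$ such sets $J$. Assign each $I$ to one of them, and collect terms to obtain $\bpsi_x=\sum_J\bm{w}_J(x)$, where $\bm{w}_J(x)$ does not depend on the coordinates in $J$. The vectors $\bm{w}_J(x)$ number at most $qQ^{k-j}$, and they serve as hidden vectors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poly}]
Let $L=\log_2\mu^{-1}$. Take $\nu=\mu/6$, $j=\lceil\varepsilon L/4\rceil$, and $Q=2^{\lceil40A/\varepsilon\rceil}$. Let $k$ be the least multiple of $2j$ with $k\geq20L$. Then $P=\mu^{-2-o(1)}$ and $e^{k/8}\geq\mu^{-3}$, so Lemma~\ref{lem:parity} applies. Here $q=\bigO(L\mu^{-\varepsilon/2})$ and $Q^j\geq\mu^{-10A}$, whence $Q^j/(2q)\geq m^8$. The family has $M\leq Q^k=\mu^{-\bigO(A/\varepsilon)}$ members. Apply Proposition~\ref{prop:transfer} with $\nu$ in place of $\mu$.
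\end{IEEEproof}

\section{Algebraic Rank Estimates}\label{sec:rank}

Lemma~\ref{lem:parity} always has $q\gtrsim\log\nu^{-1}$. To reach a constant, we use the ranks of bilinear forms over small fields. Throughout, $p\in\{2,3\}$ and $\zeta_p=e^{2\pi\mathrm{i}/p}$.

\subsection{Quadratic Phase Bases}

Let $G$ be a finite vector space over $\F_p$, equipped with the uniform probability measure. For a symmetric bilinear form $B$ on $G$, let $\B(B)$ be the set of unimodular functions on $G$ with
$$
f(x+y)=f(x)f(y)\,\zeta_p^{B(x,y)}.
$$
The next fact is classical; cf.~\cite{CCKS97}. It says that forms close in rank give sparse changes of basis, while forms far apart give incoherent bases.

\begin{lemma}\label{lem:bases}
The set $\B(B)$ is an orthonormal basis of $L_2(G)$. If $R=\rank(B-B')$, then each member of $\B(B)$ has exactly $p^R$ nonzero coefficients in the basis $\B(B')$, all of magnitude $p^{-R/2}$.
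\end{lemma}

\begin{IEEEproof}
For $p=3$, one member is $\zeta_3^{2B(x,x)}$. For $p=2$, one member is $\mathrm{i}^{x^{\mathsf{T}}Bx}$, where $B$ is lifted to a symmetric integer matrix and $x$ to an integer vector. The other members are its products with characters of $G$, so they form an orthonormal basis.

If $f\in\B(B)$ and $f'\in\B(B')$, then $g=f\overline{f'}\in\B(B-B')$. Let $G_0$ be the kernel of $B-B'$. We have
$$
\abs{\E g}^2=\E_{x,y}\,g(x+y)\overline{g(y)}=\E_x\,g(x)\bm{1}[x\in G_0].
$$
Since $g$ restricts to a character of $G_0$, this equals zero or $p^{-R}$. Parseval's identity gives the count.
\end{IEEEproof}

\subsection{Functionals of Low Rank}

Let $\Q_j$ be the space of functions $\{0,1\}^b\to\F_p$ given by polynomials of degree at most $j$, and write $x^I=\prod_{i\in I}x_i$. We use a standard interpolation fact.

\begin{lemma}\label{lem:interp}
Each $\F_p$-valued function on a set of $n$ points of a Boolean cube agrees there with a polynomial of degree at most $\log_2n$.
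\end{lemma}

\begin{IEEEproof}
Use induction on $n$. Split the points by a coordinate $x_i$ that is not constant on them, and suppose that the smaller part has $x_i=1$; the other case is symmetric. Interpolate on the larger part by $g_0$, interpolate the remaining error on the smaller part by $g_1$, and take $g_0+x_ig_1$.
\end{IEEEproof}

A linear functional $\delta$ on $\Q_{2j}$ induces the symmetric form
$$
B_\delta(f,g)=\delta(fg),\qquad f,g\in\Q_j.
$$
By the \emph{rank} of $\delta$ we mean the rank of this form. The evaluation $\ev_z$ at a point $z$ has rank one. The following converse is a Boolean relative of the flat extension theorems for moment matrices~\cite{LM09}; see also~\cite{KS14}. For us it is essential that the degree only has to be logarithmic in the rank.

\begin{lemma}\label{lem:lowrank}
A nonzero functional $\delta$ on $\Q_{2d}$ has rank $R\geq1$. If $d\geq2\log_2R+6$, then $\delta$ is a linear combination of at most $R$ point evaluations.
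\end{lemma}

\begin{IEEEproof}
We begin with a claim, valid for all $j$ and $a$.
\begin{quote}
$(*)$ A functional $\eta$ on $\Q_{2j}$ that has rank less than $2^a$ and vanishes on all monomials of degree less than $2a$ is zero.
\end{quote}
Indeed, suppose $\eta\neq0$, and take a smallest set $I$ with $\eta(x^I)\neq0$. Consider the entries $\eta(x^Jx^{J'})$, where $J,J'\subset I$ have sizes $\lfloor\abs{I}/2\rfloor$ and $\lceil\abs{I}/2\rceil$. Such an entry is nonzero exactly when $J'=I\setminus J$. So the rank is at least $\binom{\abs{I}}{\lfloor\abs{I}/2\rfloor}\geq2^{\lfloor\abs{I}/2\rfloor}$. This proves $(*)$, and it shows that $R\geq1$.

Now put $a=\lfloor\log_2R\rfloor+2$, so that $2^a>2R$ and $d\geq2a+2$. Let $\K\subset\Q_d$ be the kernel of $B_\delta$. We assert that
\begin{equation}\label{eqn:ideal}
f\in\K\cap\Q_a\quad\Longrightarrow\quad x_if\in\K.
\end{equation}
To see this, let $j=d-a-1$, and define $\eta(g)=\delta(x_ifg)$ on $\Q_{2j}$. Since $\eta(gg')=B_\delta(x_ifg,g')$, its rank is at most $R$. When $\deg g<2a$, we have $\eta(g)=B_\delta(f,x_ig)=0$. Hence $\eta=0$ by $(*)$, and~\eqref{eqn:ideal} follows because $2j\geq d$.

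Next, let $\abs{I}=a$. The $2^a$ monomials dividing $x^I$ are dependent modulo $\K$, so $\K$ contains a nonzero $f=\sum_{J\subset I}c_Jx^J$. Choose a maximal $J$ with $c_J\neq0$. By~\eqref{eqn:ideal}, $x^{I\setminus J}f\in\K$, and this function equals $c_Jx^I$ plus terms of lower degree. Therefore $\Q_a$ and $\Q_{a-1}$ have the same image $\mathscr{A}$ in $\Q_d/\K$.

By~\eqref{eqn:ideal}, the maps $[f]\mapsto[x_if]$, for $f\in\Q_a$, are well defined on $\mathscr{A}$. Using representatives in $\Q_{a-1}$, we see that they preserve $\mathscr{A}$, commute, and are idempotent. They can thus be diagonalized simultaneously. Since $\dim\mathscr{A}\leq R$, there are a set $Z\subset\{0,1\}^b$ with $\abs{Z}\leq R$ and functions $f_z\in\Q_{a-1}$ such that
$$
[1]=\sum\nolimits_{z\in Z}[f_z]\quad\text{and}\quad[x_if_z]=z_i[f_z].
$$
Removing one variable at a time gives $\delta(f_zg)=\delta(f_z)\,g(z)$ for each monomial $g\in\Q_d$. Consequently, $\delta-\sum_z\delta(f_z)\ev_z$ vanishes on $\Q_d$. Its rank is at most $2R<2^a$, so it is zero by $(*)$.
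\end{IEEEproof}

\section{Bounded Gap under Weak Incoherence}\label{sec:weak}

We now prove Theorem~\ref{thm:hidden}. Each vector will be a tensor product of two factors. The first factor distinguishes positions in a graph, and the second distinguishes histories that lead to the same position. Fix $L$ and $D$ as in the theorem, and put $d=\lceil6\sqrt{L}\rceil$.

\subsection{A Graph with a Short Description}

We use Margulis's construction~\cite{Mar82}. The matrix $\bm{A}=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and its transpose freely generate a free group. Hence so do
$$
\bm{A}_j=\bm{A}^j\bm{A}^{\mathsf{T}}\bm{A}^{-j},\qquad1\leq j\leq3D,
$$
and these satisfy $\norm{\bm{A}_j^{\pm1}}\leq147D^2$. Let $k=\bigO(L^3)$ be the least integer with $2^k>(147D^2)^{2L}+1$. The vertex set is $V=\mathrm{SL}_2(\mathbb{Z}/2^k\mathbb{Z})$, with an arc from $v$ to $v\bm{A}_j$ for each $j$. A nonempty reduced word of length at most $2L$ differs from $\Id$ by a nonzero integer matrix with entries smaller than $2^k$ in magnitude, so it is not the identity in $V$. Therefore, \emph{every set of at most $2L$ arcs is a forest} when directions are ignored.

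Group the arcs leaving each vertex into $D$ triples with consecutive values of $j$. We call these triples \emph{claws}. Label the arcs of a claw $e$ as $(e,\tau)$, where $\tau=(\tau_2,\tau_3)$ runs over the nonzero elements of $\{0,1\}^2$. A claw has a binary name of length $\bigO(L^3)$. By the Gilbert--Varshamov bound, a linear code maps these names to words $\kappa(e)$ of length $b_0=\bigO(L^3)$ with relative distance at least $1/4$.

There is a Boolean circuit with fan-in two and size $L^{\bigO(1)}$ that reads the name of an arc $(e,\tau)$, checks that the name is valid, and computes the head of the arc and the word $\kappa(e)$. Identify each arc with the list of all input and gate values. The arcs then form a set
$$
E\subset\{0,1\}^b,\qquad b=L^{\bigO(1)},
$$
which is defined by constraints on at most three bits each. The tail, the head, the label $\tau$, and the word $\kappa(e)$ are all substrings.

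\subsection{Histories}

Write $\Q_{p,j}$ for the space $\Q_j$ over $\F_p$. A directed walk from $\Id$ to $v$ along arcs $z_1,\dots,z_t$ determines two functionals
$$
\lambda_p=\ev_{z_1}+\dots+\ev_{z_t}\quad\text{on }\Q_{p,2d},\qquad p=2,3.
$$
We call $\lambda=(\lambda_2,\lambda_3)$ a \emph{history} and $(v,\lambda)$ a \emph{state}. The empty walk is allowed. Since $\dim\Q_{p,2d}\leq(b+1)^{2d}$,
\begin{equation}\label{eqn:states}
\#\{\text{states}\}\leq\abs{V}\cdot6^{(b+1)^{2d}}.
\end{equation}
Following one more arc changes each $\lambda_p$ by a functional of rank one. By contrast, different histories at one vertex are far apart.

\begin{lemma}\label{lem:far}
If $(v,\lambda)$ and $(v,\lambda')$ are distinct states, then $\lambda_p-\lambda_p'$ has rank greater than $2L$ for some $p$.
\end{lemma}

\begin{IEEEproof}
Choose $p$ with $\delta=\lambda_p-\lambda_p'\neq0$, and suppose that its rank is at most $2L$. As $L$ is large, Lemma~\ref{lem:lowrank} gives
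$$
\delta=\sum\nolimits_{z\in Z}c_z\ev_z,\qquad1\leq\abs{Z}\leq2L,\quad c_z\neq0.
$$

First, $Z\subset E$. Otherwise some $z\in Z$ violates a constraint. Multiply the indicator that this constraint fails by a polynomial from Lemma~\ref{lem:interp} that equals one at $z$ and zero elsewhere on $Z$. The product $g$ has degree at most $3+\log_2(2L)\leq2d$, and $\delta(g)=c_z$. But $g$ vanishes on $E$, so $\lambda_p(g)=\lambda_p'(g)=0$, a contradiction.

Thus $Z$ is a nonempty forest, and some vertex $y$ meets exactly one arc $z\in Z$. Lemma~\ref{lem:interp} supplies a polynomial $g$ in the name of a vertex, of degree at most $\log_2(4L)$, that equals one at $y$ and zero at the other endpoints of arcs in $Z$. Let
$$
\nabla g=g\circ\mathrm{head}-g\circ\mathrm{tail}\in\Q_{p,2d}.
$$
Then $\delta(\nabla g)=\pm c_z\neq0$. On the other hand, the sum of $\nabla g$ along either walk telescopes to $g(v)-g(\Id)$, so $\delta(\nabla g)=0$. This contradiction proves the lemma.
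\end{IEEEproof}

Let $G=\Q_{2,d}\times\Q_{3,d}$. Attach to each history the orthonormal basis of $L_2(G)$ given by
$$
\B_\lambda=\{f_2\otimes f_3 : f_2\in\B(B_{\lambda_2}),\ f_3\in\B(B_{\lambda_3})\}.
$$
Lemmas~\ref{lem:bases} and~\ref{lem:far} have two consequences.
\begin{enumerate}
\item If $\lambda'$ arises from $\lambda$ by following one arc, each member of $\B_\lambda$ is a combination of six members of $\B_{\lambda'}$.
\item If $\lambda\neq\lambda'$ are histories at the same vertex, inner products between $\B_\lambda$ and $\B_{\lambda'}$ have magnitude at most $2^{-L}$.
\end{enumerate}

\subsection{Tests Modulo Six}

A \emph{test} $c$ is a list of $3L$ pairs $(i_l,\beta_l)\in\{1,\dots,b_0\}\times\{0,1\}$. Let $\omega_c(e)$ count the indices $l$ with $\kappa(e)_{i_l}\neq\beta_l$. The claw $e$ \emph{passes} the test if $\omega_c(e)=0$. Each claw passes exactly $b_0^{3L}$ tests. Because of the distance of the code, the number of tests passed by both of two distinct claws is at most
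\begin{equation}\label{eqn:common}
(3b_0/4)^{3L}\leq2^{-L}b_0^{3L}.
\end{equation}

Passing can be detected in low degree, by the method of~\cite{BBR94}. Let $r_p$ be the least power of $p$ that exceeds $\sqrt{3L}$, so that $r_p\leq d$. Define
$$
F_{p,c}(e)=\sum_{j<r_p}(-1)^j\binom{\omega_c(e)}{j}\pmod p.
$$
Each binomial coefficient is an elementary symmetric polynomial in the mismatch indicators, so $F_{p,c}$ has degree less than $r_p$ in the bits of $\kappa(e)$. The sum is one when $\omega_c(e)=0$, and otherwise it is $(-1)^{r_p-1}\binom{\omega_c(e)-1}{r_p-1}$. By Lucas's theorem, $F_{p,c}(e)$ equals one when $r_p$ divides $\omega_c(e)$ and zero otherwise. Since $r_2r_3>3L$, the claw passes exactly when $F_{2,c}(e)=F_{3,c}(e)=1$.

The product $\tau_pF_{p,c}$ is a polynomial of degree at most $d$ in the bits of an arc. We may therefore associate with each history a unimodular function on the tests:
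$$
w_\lambda(c)=\zeta_2^{\lambda_2(\tau_2F_{2,c})}\,\zeta_3^{\lambda_3(\tau_3F_{3,c})}.
$$
Let $(v,\lambda)$ be a state, and let $e$ be a claw at $v$. Write $\lambda^\tau$ for the history obtained by following the arc $(e,\tau)$, and set $\lambda^{(0,0)}=\lambda$. Then
\begin{align}
&\sum_{\tau\in\{0,1\}^2}(-1)^{\tau_2+\tau_3}\,w_{\lambda^\tau}(c)\notag\\
&\qquad=w_\lambda(c)\bigl(1-\zeta_2^{F_{2,c}(e)}\bigr)\bigl(1-\zeta_3^{F_{3,c}(e)}\bigr)\notag\\
&\qquad=2(1-\zeta_3)\,w_\lambda(c)\,\bm{1}_e(c),\label{eqn:decode}
\end{align}
where $\bm{1}_e$ is the indicator of the tests that $e$ passes.

\subsection{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hidden}]
Work in $\ell_2(\text{tests})\otimes L_2(G)$. For each state $(v,\lambda)$, each claw $e$ at $v$, and each $f\in\B_\lambda$, define the unit vector
$$
\bpsi_{e,\lambda,f}=b_0^{-3L/2}\,(\bm{1}_ew_\lambda)\otimes f.
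$$
The hidden vectors are $w_\lambda\otimes f$, one for each state $(v,\lambda)$ and each $f\in\B_\lambda$. The family has
$$
M=D\cdot\abs{G}\cdot\#\{\text{states}\}
$$
members, and there are at most $M/D$ hidden vectors. Since $\abs{G}\leq6^{(b+1)^d}$, the bound~\eqref{eqn:states} yields $\log\log M=\bigO(d\log b)=\bigO(\sqrt{L}\log L)$.

By~\eqref{eqn:decode}, the vector $\bpsi_{e,\lambda,f}$ is a combination of the four vectors $w_{\lambda^\tau}\otimes f$. The one with $\tau=(0,0)$ is hidden. In each of the other three, expand $f$ in the basis $\B_{\lambda^\tau}$. By Consequence 1), this produces six hidden vectors. The total is $1+3\cdot6=19$.

Finally, consider two distinct members of the family. If their claws differ, then~\eqref{eqn:common} bounds their inner product by $2^{-L}$. If the claws agree but the histories differ, the same bound follows from Consequence 2). If both agree, the vectors are orthogonal.
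\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be the least integer with $6\cdot2^{-L}\leq\mu$. Then $m\leq2^{L^2}$, so Theorem~\ref{thm:hidden} applies with $D=m^8$. Because $\log M=\mu^{-o(1)}$ and $m\geq\mu^{-3}$, the hypotheses of Proposition~\ref{prop:transfer} hold with $q=19$ and with $2^{-L}$ in place of $\mu$. The resulting frame has $m^8\leq M\leq N\leq M^2$, which gives all the stated bounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
Take the frame of Theorem~\ref{thm:main} in dimension $m_0=\lceil\mu^{-5}\rceil$, and let $N_0$ be its number of atoms. Form the direct sum of $K=N_0^{\lceil\log(1/\mu)\rceil}$ copies. This is a tight frame with $m=Km_0$ and $N=KN_0$. Its coherence is unchanged, $\log N=\mu^{-o(1)}$, and
$$
2<\rho=N_0/m_0\leq m^{1/\log(1/\mu)}.
$$

Let $s_j$ count the atoms of $S$ in block $j$. Since $s\leq m/6$,
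$$
\mathbb{P}\{s_j\geq m_0\}\leq\binom{s}{m_0}K^{-m_0}\leq(e/6)^{m_0}.
$$
As $m_0/\log N\to\infty$, a union bound shows that every $s_j<m_0$ with probability at least $1-N^{-1}$. On this event, replace the atoms block by block and apply the Cauchy--Schwarz inequality:
$$
\alt(S)\leq20s+\cC\mu^{-1}\sqrt{Ks\log N_0}.
$$
The assumption $s\geq\mu m$ gives $K\leq\mu^4s$. The last term is therefore at most $\cC s\mu\sqrt{\log N_0}$, which is less than $s$ when $\mu$ is small.
\end{IEEEproof}

\end{document}
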